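# An Ω(n log n) Lower Bound for Exact Ranking Cutting Planes on Presorted Data with n^{1/2−ε} Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of one exact cutting plane for slack rescaled structured output ranking with a complete preference graph. The $n$ samples are read-only, have a constant number of features, and are already sorted both by loss and by score. We prove that every randomized algorithm with $n^{1/2-\varepsilon}$ words of working memory must read samples $\Omega(n\log n)$ times, whatever operations it performs. The exponent $1/2$ is optimal, as $\mathcal O(\sqrt n)$ words suffice for $\mathcal O(n)$ reads and $\mathcal O(n\log n)$ time. We also determine two tradeoffs up to constant factors. If the sorted order is built into the algorithm, the worst case with $M$ words is $\Theta(n\log n/\log M)$ reads for $2^{\sqrt{\log n}}\le M\le n$. If the sorted data can only be scanned, it is $\Theta(\sqrt n/M)$ passes for $M\le\sqrt n$. On the same hard inputs, margin rescaling needs only $n$ reads and $\mathcal O(1)$ words.

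## 1 Introduction

Cutting plane training of a ranking SVM repeatedly sums over all pairs of samples that violate a margin constraint. Joachims computed this sum in $\mathcal O(nR)$ time after sorting, where $R$ is the number of ranks [17], and Airola et al. obtained $\mathcal O(n\log n)$ for any number of ranks [1]. Blaschko, Mittal and Rahtu achieved $\mathcal O(n\log n)$ for structured output ranking with arbitrary losses, by recursively dividing the complete preference graph into bipartite graphs [7]. Their recursion receives both sorted orders as input, and still visits each sample about $\log n$ times. We ask when these repeated visits are necessary.

Existing lower bounds do not answer this question. Comparison bounds, such as that of Mohapatra et al. for rank-based losses [18], charge for discovering the order. For offline dominance sums in the plane, Chazelle proved $\Omega(n\log n/\log\log n)$ when weights may only be added, and $\Omega(n\log\log n)$ when they may also be subtracted [12]. Those bounds allow unlimited memory but restrict the operations. The logarithmic bound of Pătraşcu and Demaine for partial sums [19] requires queries to be answered online. The linear memory bound for counting inversions exactly [2] concerns a stream in a single order.

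We restrict only the working memory. In this model, Beame et al. proved bounds of order $n\log(n/S)$, with $S$ bits of memory, for certain quadratic forms over large domains, and a weaker superlinear bound for element distinctness [4, 6]. Neither result applies here. Element distinctness is easy on sorted data. The quadratic forms need all large submatrices to have high rank, whereas the matrix that arises in ranking always has a constant submatrix with $\Omega(n)$ rows and columns.

Our main result is that evaluating the slack rescaled risk exactly takes $\Omega(n\log n)$ reads of presorted data when memory is limited to $n^{1/2-\varepsilon}$ words (Section 4.2). With $\mathcal O(\sqrt n)$ words one pass suffices (Section 3). We next make all index manipulation free by fixing the sorted order in advance. The $M$-way version of the recursion in [7] is then optimal up to a constant factor for $2^{\sqrt{\log n}}\le M\le n$ words (Section 4.3). Nearly matching bounds are known for the median when the sequence of reads is independent of the data [5]. For unrestricted reads, we know of no earlier problem whose output is one number and whose superlinear tradeoff has been determined up to a constant factor.

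## 2 Structured Output Ranking on Presorted Data

Sample $i$ has loss $\Delta_i$, feature vector $\phi_i$ of constant dimension, and score $s_i=\langle w,\phi_i\rangle$. All are fixed-point numbers of $\mathcal O(\log n)$ bits. As in [7], we have $\Delta_1\le\dots\le\Delta_n$, and an index vector $p$ lists the samples by increasing score. Logarithms are to base 2.

The set of violated pairs is $\mathcal V=\{(i,j): i<j,\ s_i-s_j<1\}$. The maximally violated slack rescaled constraint is $\delta-\langle w,\gamma\rangle\le\xi$, where

$$\delta=\sum_{(i,j)\in\mathcal V}(\Delta_j-\Delta_i),\qquad \gamma=\sum_{(i,j)\in\mathcal V}(\Delta_j-\Delta_i)(\phi_i-\phi_j).\tag{1}$$

Its left side is the unnormalized hinge risk,

$$F=\sum_{(i,j)\in\mathcal V}(\Delta_j-\Delta_i)(1-s_i+s_j).\tag{2}$$

We prove lower bounds for computing $F$ with one feature and $w=1$. They also apply to the cutting plane, which determines $F$.

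**Definition 1 (Probe).** *A probe names an index or a position in $p$. It returns the entire record of that sample: its index, position in $p$, loss, score and features.*

**Definition 2 (Program).** *A program with $T$ probes and $M$ words has layers $0,\dots,T$ of at most $n^M$ states each. Every state before the last layer names a probe, and has a successor in the next layer for each possible answer. Every state in the last layer carries an output. The initial state may be any function of the losses and of $p$. A randomized program is a distribution over programs. It computes $F$ if, on every input, its output is exactly $F$ with probability at least $2/3$.*

These are branching programs [8], and $M$ is a positive integer. A random access machine with read-only input and $M$ writable words of $\mathcal O(\log n)$ bits gives a program with $\mathcal O(M)$ words, and its running time is at least the number of probes. The choice of initial state allows the losses to be preprocessed, since they do not change during training. Our algorithms do not use this freedom.

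## 3 Cutting Plane Algorithms with Small Memory

Each summand of (2) equals $\langle\psi_i,\psi'_j\rangle$, where

$$\psi_i=(1-s_i,\ 1,\ -\Delta_i(1-s_i),\ -\Delta_i),\qquad \psi'_j=(\Delta_j,\ \Delta_js_j,\ 1,\ s_j).$$

The summands of (1) factor in the same way, coordinate by coordinate, so we describe only the computation of $F$.

Give sample $i$ two *events*: an insertion with key $s_i-1$ and a query with key $s_i$. Order the events by key, placing queries first in ties. A pair $i<j$ is violated exactly when the insertion of $i$ precedes the query of $j$. Two cursors moving along $p$ generate the event sequence with $\mathcal O(n)$ probes. A *pass* is one scan of the samples by index, followed by one scan of the events.

**Algorithm 1.** Summing the violated pairs that cross between intervals.

```
Input: consecutive index intervals I_1, ..., I_m and their event sequence
Output: the part of F from pairs lying in two different intervals
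total = 0, A_1 = ... = A_m = 0
for each event, with sample i in I_t, do
    if it is an insertion then  A_t = A_t + ψ_i
    else  total = total + <A_1 + ... + A_(t-1), ψ'_i>
end for
return total
```

This is the sweep of [7, 17], with one accumulator per interval.

### 3.1 Complexity

**Theorem 1 (Upper Bounds).** *The risk and the cutting plane can be computed deterministically with*

1. *one pass, $\mathcal O(\sqrt n)$ words and $\mathcal O(n\log n)$ time;*
2. *$\mathcal O(\sqrt n/M)$ passes and $\mathcal O(M)$ words, for $M\le\sqrt n$;*
3. *$\mathcal O(n\log n/\log M)$ probes and $\mathcal O(M)$ words, for $2\le M\le n$, if $p$ is fixed and built into the program.*

*Proof.* Divide the indices into at most $\lceil\sqrt n\rceil$ intervals of length at most $\lceil\sqrt n\rceil$.

For part 1, load the intervals one at a time during the index scan. Sort each by score and handle its internal pairs in memory by the algorithm of [7]. During the event scan, run Algorithm 1 with the accumulators stored in a Fenwick tree [15].

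For part 2, the $t$th index scan stores only the $t$th batch of $M$ samples of the current interval. It sums the internal pairs whose first member is in that batch. The $t$th event scan keeps accumulators only for the $t$th batch of $M$ intervals. Every pair is counted once.

For part 3, divide the index range into at most $M$ nearly equal intervals, apply Algorithm 1, and recurse on each interval. The restriction of $p$ to each range is built into the program, so the events of a range cost a constant number of probes per sample. There are $\lceil\log n/\log M\rceil$ levels, each with $\mathcal O(n)$ probes. ∎

With $M=2$, part 3 is the recursion of [7].

### 3.2 Margin Rescaling

Put $t_i=s_i+\Delta_i$. Suppose that the losses are distinct and the $t_i$ are distinct, and let $\rho_i$ be the position of $t_i$ in increasing order. The margin rescaled risk is

$$\sum_{i<j}(t_j-t_i)_+=\sum_{i<j}\big(\max(t_i,t_j)-t_i\big)=\sum_i c_it_i,\qquad c_i=\rho_i+i-n-1.\tag{3}$$

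This is a form of the identity behind rank regression [16]. The cutting plane is $\delta=\sum_ic_i\Delta_i$, $\gamma=-\sum_ic_i\phi_i$. If $p$ also sorts the $t_i$, then $n$ probes and $\mathcal O(1)$ words suffice. All inputs in the next section satisfy these conditions.

## 4 Lower Bounds

We divide a computation into short stages and group the samples into tiles. Section 4.1 shows that, for many tiles, a correct program must probe two samples of the tile within one stage. The later subsections bound how often it can do so.

We may assume that $n=9^L$ is large. For other $n$, take a hard input whose size is the largest power of 9 below $n$. Append fixed samples with increasing losses and rapidly decreasing scores. These create no violated pairs, and a program for the padded input gives one for the original with at most $2M$ words. By averaging, it also suffices to consider deterministic programs on a random input.

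### 4.1 Grids and Tiles

An *order* is a pair of bijections $P,Q$ from the samples to $\{0,\dots,n-1\}$. They give the positions by increasing loss and by decreasing score. Fix a prime $q$ with $n^6<q\le2n^6$. The random input for an order is

$$\Delta_u=qP(u)+x_u,\qquad s_u=-(qn+1)\big(qQ(u)+y_u\big),\tag{4}$$

where all $x_u,y_u$ are independent and uniform in $\{0,\dots,q-1\}$. These are integers of absolute value below $n^{15}$, and their order does not depend on $x,y$. Any two scores differ by more than any two losses do, so $p$ also sorts $s+\Delta$.

A pair $(u,v)$ is violated exactly when $P(u)<P(v)$ and $Q(u)>Q(v)$. Hence

$$F\equiv\sum_{(u,v)\in\mathcal V}(x_v-x_u)(1+y_u-y_v)\pmod q.\tag{5}$$

For $u\ne v$, let $J(u,v)$ be the coefficient of $x_uy_v$ in (5). It is 1 if $P$ and $Q$ order $u,v$ differently, and 0 otherwise.

**Definition 3 (Grid).** *A grid for an order is a bijection between the samples and the cells $(a,b)$ of a rectangular array whose side lengths are multiples of 3, such that a smaller column $a$ implies a smaller $P$, and a smaller row $b$ implies a smaller $Q$. Coordinates start at 0. The array is partitioned into $n/9$ tiles of size $3\times3$, each with a center and four corners.*

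For the rest of this subsection, fix an order, a grid, and a deterministic program with $M$ words.

**Lemma 1.** *Let $A$ be the corners and $B$ the centers of any $j$ tiles. The matrix $J[A,B]$ has rank $j$ modulo $q$.*

*Proof.* Both coordinates of a center are 1 modulo 3, and neither coordinate of a corner is. A corner $(a,b)$ and a center $(a',b')$ therefore share no row or column, and

$$J\big((a,b),(a',b')\big)=\tfrac12\big(1-\operatorname{sign}(a-a')\operatorname{sign}(b-b')\big).$$

Take a tile with center $(a_0,b_0)$. Add the rows of $J$ for its corners $(a_0+\eta,b_0+\eta')$ with coefficients $\eta\eta'$, where $\eta,\eta'=\pm1$. The resulting entry at $(a',b')$ is

$$-\tfrac12\big[\operatorname{sign}(a_0+1-a')-\operatorname{sign}(a_0-1-a')\big]\big[\operatorname{sign}(b_0+1-b')-\operatorname{sign}(b_0-1-b')\big].$$

Since $a'-a_0$ and $b'-b_0$ are multiples of 3, this is $-2$ at $(a_0,b_0)$ and 0 at every other center. As $q$ is odd, the row space contains every unit vector. ∎

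**Definition 4 (Joined and separated tiles).** *Cut the program into $r=\lceil T/h\rceil$ consecutive stages of $h$ probes, the last possibly shorter. On a given input, a tile is joined if some stage probes two different samples of it. If each stage is colored red or blue, a tile is separated if no blue stage probes any of its corners and no red stage probes its center.*

Coloring stages to obtain product sets of inputs, and then applying a rank bound, is the method of [3, 4, 6, 9]. Our product sets overlap, and we use inclusion–exclusion to correct for this.

**Lemma 2.** *Fix a coloring, let $N$ be the number of separated tiles, and put $m=M(r+1)$. The probability that the output is correct and $N\ge m$ is at most $2/n$.*

*Proof.* Let $D$ be $F$ minus the output, which we may take to be an integer. Write $e(t)=\exp(2\pi\sqrt{-1}\,t/q)$. For a set $G$ of $j$ tiles, let $\mathbf 1_G$ indicate that all tiles of $G$ are separated. We first show that

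$$\big|\mathbb E[\mathbf 1_G\,e(\theta D)]\big|\le n^m q^{-j/2}\qquad(1\le\theta<q).\tag{6}$$

Let $A$ and $B$ be the corners and centers of $G$. Fix all variables except $x_A$ and $y_B$. Fix also a *trace*, which lists the states at the $r+1$ stage boundaries. There are at most $n^m$ traces, and a trace determines the output. An input follows the trace and has $\mathbf 1_G=1$ exactly when

- (i) its initial state is the prescribed one;
- (ii) each red stage, started in its prescribed state, probes no sample of $B$ and ends in its prescribed state;
- (iii) each blue stage, started in its prescribed state, probes no sample of $A$ and ends in its prescribed state.

Condition (i) depends only on $x_A$. So does (ii), because the fixed order determines which sample a probe addresses, and answers from outside $B$ do not involve $y_B$. Likewise, (iii) depends only on $y_B$. These inputs thus form a product set $X\times Y\subseteq\mathbb F_q^{4j}\times\mathbb F_q^{j}$. By (5), on this set

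$$D\equiv x_A^{\top}J[A,B]\,y_B+f_1(x_A)+f_2(y_B)\pmod q$$

for some functions $f_1,f_2$.

By Lemma 1, the map $y_B\mapsto\theta J[A,B]y_B$ is injective. The $q^{4j}\times q^j$ matrix with entries $e(\theta x_A^\top J[A,B]y_B)$ therefore has orthogonal columns, and its operator norm is $q^{2j}$. It follows that

$$\Big|\sum_{X\times Y}e(\theta D)\Big|\le q^{2j}\sqrt{|X||Y|}\le q^{5j}q^{-j/2}.$$

Dividing by $q^{5j}$, summing over traces and averaging over the fixed variables gives (6).

The inclusion–exclusion formula for at least $m$ events [14, Chapter IV] states that

$$\mathbf 1(N\ge m)=\sum_{j\ge m}(-1)^{j-m}\binom{j-1}{m-1}\sum_{|G|=j}\mathbf 1_G.$$

Together with (6) and $q>n^6$, it gives, for $1\le\theta<q$,

$$\big|\mathbb E[\mathbf 1(N\ge m)\,e(\theta D)]\big|\le\sum_{j\ge m}2^j(n/9)^j\,n^{m-3j}\le 1/n.$$

A correct output has $D\equiv0$, and $\mathbf 1(D\equiv0)=q^{-1}\sum_{\theta=0}^{q-1}e(\theta D)$. The probability in question is thus at most $1/q+1/n\le2/n$. ∎

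**Lemma 3.** *Suppose that $T\le kn$ for an integer $k\ge1$, and that $2^{60k}M\le h\le\sqrt n$. The probability that the output is correct and at most $n/36$ tiles are joined is at most $4/n$.*

*Proof.* Fix an input with at most $n/36$ joined tiles. At most $n/36$ tiles receive more than $36k$ probes. Hence at least $n/18$ tiles are not joined and receive at most $36k$ probes. Call these tiles good.

Color the stages independently and uniformly, and let $N'\le N$ count the separated good tiles. No stage probes both the center and a corner of a good tile, so each good tile is separated with probability at least $2^{-36k}$. Thus $\mu=\mathbb EN'\ge2^{-41k}n$.

A good tile shares a stage with at most $36kh$ tiles, and two tiles that share no stage are separated independently. Therefore $\operatorname{Var}N'\le36kh\mu$. Chebyshev's inequality and $h/n\le1/h\le2^{-60k}$ give

$$\Pr[N'<\mu/2]\le144kh/\mu\le144k\,2^{-19k}<1/2.$$

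Moreover,

$$m=M(r+1)\le3kMn/h\le3k\,2^{-60k}n\le\mu/2.$$

Each such input therefore has $N\ge m$ for at least half of the colorings. The claim follows by averaging Lemma 2 over the colorings. ∎

**Lemma 4.** *If the program is correct with probability at least $2/3$, then $T\ge n/9$.*

*Proof.* For a center $v$, the coefficient of $y_v$ in (5) is $\sum_{u\ne v}J(u,v)(x_u-x_v)$. This linear form is nonzero, as $J(u,v)=1$ for two corners of the tile. Except with probability $n/q$, its value is nonzero modulo $q$ for every center.

Suppose that $T<n/9$, and condition on such an $x$ and on all answers received. Some center $v$ has not been probed, and $y_v$ is still uniform and independent of the other variables. So $F$ is uniform modulo $q$. The overall success probability is at most $(n+1)/q<2/3$. ∎

### 4.2 The Order as Part of the Input

**Theorem 2 (Presorted Lower Bound).** *Every randomized program that computes $F$ with $M$ words makes*

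$$\Omega\!\left(n\log\Big(2+\frac{\sqrt n}{M\log n}\Big)\right)$$

*probes. This is superlinear if $M=o(\sqrt n/\log n)$, and it is $\Omega(n\log n)$ if $M\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$.*

*Proof.* Let $g=\sqrt n$, and identify the samples with the cells of a $g\times g$ array. Choose independent uniform permutations $\sigma_a,\tau_b$ of $\{0,\dots,g-1\}$, one for each column and each row. Set

$$P(a,b)=ag+\sigma_a(b),\qquad Q(a,b)=bg+\tau_b(a).\tag{7}$$

The array is a grid for every such order. Draw $x,y$, indexed by cells, independently of the order.

Put $S=M\lceil\log n\rceil$. Suppose that $T\le kn$ for an integer $k\ge1$ with $2^{80k}S\le g$, and take $h=2^{60k}S$. We show that few tiles are joined. The union bound over starting states follows Borodin and Cook [8], and was applied to collision finding by Dinur [13].

Fix $x,y$, a stage and a starting state, and run that stage on a random order. Let $Z$ count the probes that reach a sample not yet seen in this stage, in a tile already visited in this stage. The stage joins at most $Z$ tiles.

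Condition on the answers so far. They specify $\sigma_a(b)$ and $\tau_b(a)$ for the cells seen, and impose no other condition. A probe of an unseen index therefore returns a uniformly random unseen cell of a known column. There are at least $g-h$ such cells, and at most $3h$ of them lie in visited tiles. The same holds for an unseen position in $p$, with a row in place of the column.

Each probe thus increases $Z$ with conditional probability at most $3h/(g-h)\le4h/g$. Consequently

$$\mathbb E\,2^Z\le(1+4h/g)^h\le2^{6h^2/g},\qquad \Pr[Z\ge6h^2/g+3S]\le2^{-3S}\le n^{-3M}.$$

There are at most $n$ stages, each with at most $n^M$ starting states. Except with probability $1/n$, we have $Z<6h^2/g+3S$ for all of them at once. In that case the number of tiles joined in the actual run is at most

$$\frac{2kn}{h}\Big(\frac{6h^2}{g}+3S\Big)\le n\big(12k\,2^{-20k}+6k\,2^{-60k}\big)<\frac n{36}.$$

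Applying Lemma 3 to each order bounds the success probability by $5/n$.

A program that computes $F$ must therefore have $T\ge n\lfloor\frac1{80}\log(g/S)\rfloor$. Lemma 4, applied to an order on which the success probability is at least $2/3$, also gives $T\ge n/9$. The two bounds together prove the theorem. ∎

### 4.3 The Order Fixed in Advance

A program that knows the order can join all tiles of one grid with $n$ probes. We therefore use an order with $L$ different grids. It is a ternary version of the bit reversal permutation used in [19, 20].

**Theorem 3 (Fixed Order Tradeoff).** *For every $n$ there is an explicit $p$ with the following property. For $2\le M\le n$, every randomized program with $M$ words that computes $F$ on the inputs sorted by $p$ makes*

$$\Omega\!\left(\frac{n\log n}{\log M+\sqrt{\log n}}\right)$$

*probes. For $2^{\sqrt{\log n}}\le M\le n$, the optimal number of probes for this $p$, and for the worst $p$, is $\Theta(n\log n/\log M)$.*

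*Proof.* Let the samples be the strings $u\in\{0,1,2\}^{2L}$. In ternary notation, with the most significant digit first, set

$$P(u)=u_1u_2\cdots u_{2L},\qquad Q(u)=u_{2L}\cdots u_2u_1.$$

For each $\ell=1,\dots,L$, the coordinates $a=u_1\cdots u_{2\ell-1}$ and $b=u_{2L}\cdots u_{2\ell}$ define a grid. A tile of this grid consists of nine strings that agree outside positions $2\ell-1$ and $2\ell$. Grouping the digits in pairs identifies the samples with $\{0,\dots,8\}^L$. The tiles of grid $\ell$ are then the lines in direction $\ell$.

We need the edge isoperimetric inequality, and recall its standard entropy proof [10, Chapter 4]. Let $U$ be uniform on a set of $t$ samples, of which $t_\lambda$ lie on the line $\lambda$. Summing over all lines that meet the set,

$$\frac1t\sum_\lambda t_\lambda\log t_\lambda=\sum_{\ell}H\big(U_\ell\mid (U_{\ell'})_{\ell'\ne\ell}\big)\le\sum_\ell H\big(U_\ell\mid(U_{\ell'})_{\ell'<\ell}\big)=\log t.$$

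So at most $\frac12t\log t$ lines contain two or more samples of the set.

Let $k=\lceil T/n\rceil$ and $h=2^{60k}M$, and suppose first that $h\le\sqrt n$. Apply the inequality to the samples probed in each stage. On every input, at most $\frac12kn\log h$ tiles are joined in all $L$ grids together. At most $18k\log h$ grids can then have more than $n/36$ joined tiles. Averaging Lemma 3 over the grids gives

$$\frac23\le\frac4n+\frac{18k\log h}{L}.$$

For $n\ge81$ this implies

$$36k\,(60k+\log M)\ge L.\tag{8}$$

If instead $h>\sqrt n$, then $\log h>L$, and (8) holds as well.

By (8), $k=\Omega(\min(\sqrt L,\,L/\log M))$. Lemma 4 gives $T\ge kn/10$, which proves the lower bound. The matching upper bound is Theorem 1, part 3, with $M$ reduced by a constant factor. ∎

### 4.4 Sequential Access

**Theorem 4 (Pass Lower Bound).** *A randomized program with $M$ words that computes $F$, and accesses the input only through passes, needs $\Omega(\sqrt n/M)$ passes.*

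*Proof.* Use the random order (7). On the inputs (4), the two events of each sample are adjacent. A pass can thus be simulated by $2n$ probes that scan the two sorted lists.

Cut both lists into segments of length $h=g/729$. The stages of a program with $k$ passes are its $r=2kn/h=1458kg$ visits to segments. Each segment lies within one column or one row. A tile contains 18 pairs that share a column or a row, so it is joined with probability at most $18h/g<1/40$. By Markov's inequality, with probability at least $19/20$ the order leaves at least $n/18$ tiles unjoined.

Fix such an order. Color the segments at random, and give each stage the color of its segment. The center and corners of an unjoined tile lie in ten distinct segments, so the tile is separated with probability $2^{-10}$. Separation does not depend on $x,y$. Some coloring therefore has $N\ge2^{-15}n$ for all $x,y$.

If $M(r+1)\le2^{-15}n$, Lemma 2 bounds the overall success probability by $1/20+2/n$. Hence $kM=\Omega(\sqrt n)$. ∎

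## 5 Discussion

Blaschko et al. observe that slack rescaling costs no more per iteration than margin rescaling [7]. The two variants separate once sorting is done and memory is limited. Margin rescaling needs only the two ranks of each sample, by (3). Slack rescaling multiplies the loss of one sample by the score of another, and Lemma 1 shows that linearly many of these interactions are independent.

The lower bounds concern exact evaluation. They are unaffected by scaling the losses into $[0,1]$, but they do not apply to approximate cutting planes. They also give no superlinear bound for algorithms with linear writable memory, which the implementation in [7] uses. With that much memory, the related problem of counting unweighted inversions can be solved in $\mathcal O(n\sqrt{\log n})$ time [11].

Two gaps remain. With unrestricted probes and $n^{1/2-\varepsilon}$ words, the optimum lies between $\Omega(n\log n)$ and $\mathcal O(n^{1+\varepsilon})$. With a fixed order and fewer than $2^{\sqrt{\log n}}$ words, our bound stops growing at $\Omega(n\sqrt{\log n})$, so for constant memory it matches the binary recursion only within a factor $\sqrt{\log n}$. In both cases the argument is limited by the factor $2^{\mathcal O(k)}$ lost when the stages are colored.

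## 6 Conclusions

Presorting does not remove the $n\log n$ cost of an exact slack rescaled cutting plane when working memory is limited to $n^{1/2-\varepsilon}$ words. The memory needed for a linear number of reads is $\sqrt n$ words, up to a logarithmic factor. For sequential access, and for a fixed order with at least $2^{\sqrt{\log n}}$ words, the algorithms of Section 3 are optimal in passes and in reads, respectively, up to constant factors.

## References

1. Airola, A., Pahikkala, T., Salakoski, T.: Training linear ranking SVMs in linearithmic time using red-black trees. Pattern Recognition Letters 32(9) (2011)
2. Ajtai, M., Jayram, T.S., Kumar, R., Sivakumar, D.: Approximate counting of inversions in a data stream. In: ACM Symposium on Theory of Computing (2002)
3. Alon, N., Maass, W.: Meanders and their applications in lower bounds arguments. Journal of Computer and System Sciences 37, 118–129 (1988)
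4. Beame, P., Jayram, T.S., Saks, M.: Time-space tradeoffs for branching programs. Journal of Computer and System Sciences 63(4), 542–572 (2001)
5. Beame, P., Liew, V., Pătraşcu, M.: Finding the median (obliviously) with bounded space. arXiv:1505.00090 (2015)
6. Beame, P., Saks, M., Sun, X., Vee, E.: Time-space trade-off lower bounds for randomized computation of decision problems. Journal of the ACM 50(2), 154–195 (2003)
7. Blaschko, M.B., Mittal, A., Rahtu, E.: An $\mathcal O(n\log n)$ cutting plane algorithm for structured output ranking. In: German Conference on Pattern Recognition (2014)
8. Borodin, A., Cook, S.A.: A time-space tradeoff for sorting on a general sequential model of computation. SIAM Journal on Computing 11(2), 287–297 (1982)
9. Borodin, A., Razborov, A.A., Smolensky, R.: On lower bounds for read-k-times branching programs. Computational Complexity 3, 1–18 (1993)
10. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
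11. Chan, T.M., Pătraşcu, M.: Counting inversions, offline orthogonal range counting, and related problems. In: ACM-SIAM Symposium on Discrete Algorithms (2010)
12. Chazelle, B.: Lower bounds for off-line range searching. Discrete & Computational Geometry 17, 53–65 (1997)
13. Dinur, I.: Tight time-space lower bounds for finding multiple collision pairs and their applications. In: EUROCRYPT (2020)
14. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. 1, 3rd edn. Wiley (1968)
15. Fenwick, P.M.: A new data structure for cumulative frequency tables. Software: Practice and Experience 24(3), 327–336 (1994)
16. Jaeckel, L.A.: Estimating regression coefficients by minimizing the dispersion of the residuals. Annals of Mathematical Statistics 43(5), 1449–1458 (1972)
17. Joachims, T.: Training linear SVMs in linear time. In: ACM SIGKDD Conference on Knowledge Discovery and Data Mining, pp. 217–226 (2006)
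18. Mohapatra, P., Rolínek, M., Jawahar, C.V., Kolmogorov, V., Kumar, M.P.: Efficient optimization for rank-based loss functions. In: IEEE Conference on Computer Vision and Pattern Recognition (2018)
19. Pătraşcu, M., Demaine, E.D.: Logarithmic lower bounds in the cell-probe model. SIAM Journal on Computing 35(4), 932–963 (2006)
20. Wilber, R.: Lower bounds for accessing binary search trees with rotations. SIAM Journal on Computing 18(1), 56–67 (1989)
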